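# ONE RATIO, ONE ESTIMATE: SHORT PROOFS OF THE ADAMW MOMENT-RECOVERY BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gao et al. (2026) prove two results about resuming AdamW with one moment missing, both for $\beta_1^2<\beta_2$. We give simpler, self-contained proofs of both. The first concerns scalar Adam with common future gradients, a constant learning rate, no weight decay, and $\epsilon=0$. Over $H$ updates from a coverage-defined source class, the minimax cumulative update error is $\Theta(1)$ if the second moment is kept. It is $\Theta(\sqrt H)$ if only the first is kept and the second lies in a fixed positive interval. We obtain the sharp dependence on $H$ and on the interval's endpoint ratio $R$ in the form $H\sqrt{(1-R^{-1})(1-R^{-1/H})}$. One identity for the ratio of two second moments gives both bounds, with no integral and no case distinction. The second result concerns deleting the first moment when each branch follows its own gradients. Under uniform local regularity and for a small learning-rate scale $\eta$, the loss changes by $O(\eta)$ over $O(1/\eta)$ updates, and its linear prediction has error $O(\eta^2)$. We derive both orders from one linear estimate, which also removes two hypotheses.

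## 1 INTRODUCTION

An AdamW checkpoint holds the weights, a first moment $m$, and a second moment $v$ (Kingma & Ba, 2015; Loshchilov & Hutter, 2019). Gao et al. (2026) propose **REBUILD_M**, which saves $v$ and restarts $m$ at zero. They compare it with **FULL**, which restores both moments. Their Proposition 1 identifies which moment is costlier to lose. Their Proposition 2, the uniform response theorem, describes the effect of the reset on validation loss.

The original proofs combine several separate estimates (Table 1). This raises two questions: *what single quantity measures the cost of an unknown second moment, and does the reset need a nonlinear stability analysis of its own?*

Our main contributions are:

- **One ratio for the minimax law.** In the scalar common-gradient model, two candidate second moments have a ratio that moves monotonically toward one. Future gradients can prescribe this motion freely. The AM–GM inequality bounds the resulting error, and a geometric progression of ratios matches the bound up to a constant (Section 3).
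- **One estimate for the loss response.** Under the original Jacobian and Taylor-remainder conditions, the linear estimate that controls the remainder also controls the displacement. The separate displacement argument can be dropped, along with its gradient-Lipschitz and denominator hypotheses (Section 4).

Table 1: The steps that change. The earlier proofs are in Appendices C.7 and C.8 of Gao et al. (2026), in the conference-submission version.

| Step | Earlier proof | This proof |
|---|---|---|
| Recovery rule without $v$ | Exact conditional radius and a midpoint of two runs | One ordinary Adam run |
| Upper bound | Integral comparison, its closed form, and a separate $O(H)$ bound | Lemma 1 and AM–GM |
| Nonzero retained $m$ | Split numerator and report-dependent intervals | Initial value of one recursion |
| Lower bound | Separate witnesses for $R\le2$ and $R\ge2$ | Lemma 1 with one witness |
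| $O(\eta)$ displacement | Envelope invariance, moment Lipschitz bounds, a quotient identity, and Grönwall | Lemma 2 |
| $O(\eta^2)$ remainder | A further, two-block estimate | Lemma 2 again |

## 2 MOMENT RECURRENCES AND COVERED SOURCES

Fix $0<\beta_1<\sqrt{\beta_2}<1$ and a source $(\theta_0,m_0,v_0)$ at optimizer clock $t$. With all operations coordinatewise, update $k\ge1$ is

$$
\begin{gathered}
m_k=\beta_1m_{k-1}+(1-\beta_1)g_k,\qquad v_k=\beta_2v_{k-1}+(1-\beta_2)g_k^2,\\
\theta_k=(1-\eta_k\lambda)\theta_{k-1}+U_k,\qquad U_k=-\eta_k\gamma_k\frac{m_k}{\sqrt{v_k}+e_k}.
\end{gathered}\tag{1}
$$

Here $\gamma_k=\sqrt{1-\beta_2^{t+k}}/(1-\beta_1^{t+k})$ and $e_k=\epsilon\sqrt{1-\beta_2^{t+k}}$ carry the bias corrections. Write

$$
\gamma_-=\sqrt{1-\beta_2^{t+1}},\quad \gamma_+=\frac1{1-\beta_1^{t+1}},\quad
\rho=\frac{\beta_1}{\sqrt{\beta_2}},\quad \mu=\frac{1-\beta_1}{\sqrt{1-\beta_2}},\quad
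C_t=\mu^2\frac{1-\rho^{2t}}{1-\rho^2},
$$

so that $\gamma_-\le\gamma_k\le\gamma_+$.

**The inherited numerator.** The first moment $m_k$ contains the inherited term $\beta_1^km_0$, and $v_k\ge\beta_2^kv_0$ for any gradients. Hence

$$
|m_0|\le\kappa_0\sqrt{v_0}\quad\Longrightarrow\quad \frac{\beta_1^k|m_0|}{\sqrt{v_k}+e_k}\le\kappa_0\rho^k.\tag{2}
$$

**Reachable sources.** Suppose a scalar source comes from zero moments and gradients $\bar g_1,\dots,\bar g_t$. Put $\zeta_j=\sqrt{(1-\beta_2)\beta_2^{t-j}}\,\bar g_j$. Then $v_0=\|\zeta\|_2^2$, and $m_0=\mu\sum_j\rho^{t-j}\zeta_j$ is a linear functional of norm $\sqrt{C_t}$. Spheres are connected for $t\ge2$, so the reachable pairs are exactly those with $m_0^2\le C_tv_0$. This is the history-coverage condition of Gao et al.

## 3 THE COST OF A MISSING MOMENT

**Common-gradient recovery.** Take one coordinate, $t\ge2$, $\eta_k=\eta>0$, and $\lambda=0$. For $0<l<u$, let $R=u/l$ and

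$$
\mathcal S_{l,u}=\{(m,v):l\le v\le u,\ m^2\le C_tv\}.
$$

A recovery rule knows one of the two source moments, the source weight, the clock, the hyperparameters, $H$, and the class. After seeing $g_1,\dots,g_k$, it outputs $\widehat U_k$. It may use randomness independent of the source. For $j\in\{m,v\}$, define

$$
\mathfrak R_H^{\text{keep }j}=\inf_{\text{rules knowing }j_0}\ \sup_{(m_0,v_0)\in\mathcal S_{l,u},\ g\in\mathbb R^H}\ \mathbb E\sum_{k=1}^H|\widehat U_k-U_k|.
$$

**Proposition 1 (state choice).** *In this model, the following hold for all $H\ge1$ and $0<l<u$.*

*(a) For $\epsilon\ge0$, REBUILD_M is exactly minimax given the retained value $v_0=v$. The conditional risk is*

$$
K_H(v)=\sqrt{C_tv}\sum_{k=1}^H\frac{\eta\gamma_k\beta_1^k}{\sqrt{\beta_2^kv}+e_k},
$$

*and $\mathfrak R_H^{\text{keep }v}=K_H(u)$. At $\epsilon=0$ this equals $\eta\sqrt{C_t}\sum_{k\le H}\gamma_k\rho^k=\Theta(1)$.*

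*(b) Let $\epsilon=0$ and $\Psi=H\sqrt{(1-R^{-1})(1-R^{-1/H})}$. Then*

$$
\frac{\eta\gamma_-\mu}{12}\,\Psi\ \le\ \mathfrak R_H^{\text{keep }m}\ \le\ \frac{\eta\gamma_+(\mu+\rho\sqrt{C_t})}{1-\rho}\,\Psi.\tag{3}
$$

*Ordinary Adam restarted from $(m_0,u)$ satisfies the upper bound. With absolute implied constants,*

$$
\Psi\asymp\min\{H,\sqrt{H\mathcal J(R)}\},\qquad \mathcal J(R)=4\log\cosh\frac{\log R}{4}.\tag{4}
$$

*In particular, the risk is $\Theta(\sqrt H)$ for fixed $R$.*

*(c) For $\epsilon>0$, the upper bound in Equation 3 still holds. If $\epsilon\le\sqrt{l\beta_2^H}$, so does the lower bound with $48$ in place of $12$, and $\mathfrak R_H^{\text{keep }v}$ is at least half its value at $\epsilon=0$. For fixed $l,u$ and $\epsilon>0$, both risks are bounded in $H$.*

Equations 3 and 4 together are the tight joint $H,R$ law of Gao et al.

**Why the law has this form.** Run two second moments on the same gradients, and let $r_k\in[1/R,1)$ be their ratio. A gradient produces different updates in the two runs only by raising $r_k$, and the total rise is at most a factor of $R$. Spreading that factor evenly over $H$ steps produces the term $1-R^{-1/H}$. The term $1-R^{-1}$ is the largest relative gap between the two moments. Appendix A gives the proof.

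## 4 FROM A COMPLETE RESET TO THE LOSS RESPONSE

**The compensated map.** Now let $\theta$ be a vector and $\epsilon>0$. Each branch uses its own gradient $g_k=G_k(\theta_{k-1})$, with the same maps $G_k$. Let $\eta_k=\eta\ell_k$ with $0\le\ell_k\le\bar\ell$, and fix a source with $|m_0|\le\kappa_0\sqrt{v_0}$ in every coordinate.

For fixed positive coordinate scales $s$, write the state as $x=(\theta,y)$ with $y=(m/s,\sqrt v/s)$. Following Gao et al., let $\mathcal T_k$ be the update in Equation 1 with the numerator of $U_k$ changed to $m_k-\beta_1^km_0$. The stored moments are updated as usual.

Let $x_k^F$ be the FULL path, and set $x_0^R=x_0^F$ and $x_k^R=\mathcal T_k(x_{k-1}^R)$. Along the latter path, $m_k-\beta_1^km_0$ starts at zero and obeys the first-moment recurrence. So $\theta_k^R$ is exactly the parameter path of REBUILD_M. Define the reset input, the Jacobian, and the linear response by

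$$
f_k=\mathcal T_k(x_{k-1}^F)-x_k^F,\qquad J_k=D\mathcal T_k(x_{k-1}^F),\qquad z_0=0,\quad z_k=J_kz_{k-1}+f_k.
$$

**Uniform local conditions.** Unmarked norms are maximum norms or the induced operator norms. Fix $T>0$ and $R_*>0$. Assume the following for all small $\eta$ and all $k\le T/\eta$, with nonnegative constants independent of $\eta$ and $k$.

The blocks of $J_k$ satisfy

$$
\|J_{\theta\theta}\|\le1+\eta a_0,\qquad\|J_{\theta y}\|\le\eta b_0,\qquad\|J_{y\theta}\|\le c_0,\qquad\|J_{yy}\|\le\sigma<1.\tag{5}
$$

For $\|d\|<R_*$, the remainder $N_k(d)=\mathcal T_k(x_{k-1}^F+d)-\mathcal T_k(x_{k-1}^F)-J_kd$ satisfies

$$
\|N_{k,\theta}(d)\|\le\eta M_\theta\|d\|^2,\qquad\|N_{k,y}(d)\|\le M_y\|d\|^2.\tag{6}
$$

The validation loss $L$ is $C^2$ within distance $R_*$ of $\theta_k^F$, and there

$$
|w^\top\nabla^2L\,w|\le M_L\|w\|^2\ \text{ for all }w,\qquad\|\nabla L(\theta_k^F)\|_1\le G_L.\tag{7}
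$$

All three conditions are among the hypotheses of Gao et al. Put

$$
\begin{gathered}
c=\frac{c_0}{1-\sigma},\qquad K=a_0+b_0c,\qquad M=M_\theta+\frac{b_0M_y}{1-\sigma},\qquad V_T=\int_0^Te^{K\tau}\,d\tau,\\
Q=\frac{\bar\ell\gamma_+\kappa_0\rho}{1-\rho},\qquad D_x=2\max\{1,c\}\,e^{KT}Q.
\end{gathered}
$$

**Proposition 2 (uniform response).** *Under Equations 5–7, for all sufficiently small $\eta$ and all $h\le T/\eta$,*

$$
\|x_h^R-x_h^F\|\le D_x\eta,\qquad\|\theta_h^R-\theta_h^F-z_{h,\theta}\|\le MV_TD_x^2\eta^2.\tag{8}
$$

*The loss difference $\Delta L_h=L(\theta_h^R)-L(\theta_h^F)$ satisfies*

$$
\begin{aligned}
|\Delta L_h|&\le G_LD_x\eta+\tfrac12M_LD_x^2\eta^2,\\
|\Delta L_h-\nabla L(\theta_h^F)^\top z_{h,\theta}|&\le\left(G_LMV_T+\tfrac12M_L\right)D_x^2\eta^2.
\end{aligned}\tag{9}
$$

**Why one estimate suffices.** The response $z$ and the remainder $x^R-x^F-z$ solve the same linear recursion with different inputs. Linear stability makes $z$ of order $\eta$. It also makes the remainder quadratic in the earlier displacements. One induction then shows that the displacement stays of order $\eta$. Appendix B gives the proof.

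The remainder coefficient $MV_TD_x^2$ has the same form as in the original theorem, but our $D_x$ is different. The original value depends on two further hypotheses. Appendix C recovers it under those hypotheses, and Proposition 2 does not use that appendix.

## 5 RELATED WORK

**Recovery of optimizer state.** The two propositions, the recovery model, and the compensated map are due to Gao et al. (2026), and we know of no other proofs. Their argument for Proposition 1(a) is already brief, and we keep it. Indistinguishable pairs of sources are a standard tool in optimal recovery (see Foucart & Liao, 2024). Lin & Sun (2026) model the training lag after losing optimizer state. Zhang et al. (2026) certify the first update after restoring compressed moments. We do not revisit the experiments, the relative-precision corollary, or the finite-step enclosures of Gao et al.

**Sums of adaptive updates.** Défossez et al. (2022) control sums of squared Adam updates through telescoping logarithms of one second moment. Gao et al. combine a geometric convolution with Cauchy–Schwarz, and both steps survive in our upper bound. What we add is the identity for the ratio of two second moments, used in both directions.

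**Linearized stability.** Deducing a nonlinear error bound from a stable linearization and a quadratic remainder is classical in numerical analysis (Strang, 1964; Keller, 1975). Lemma 2 is the two-block estimate from the remainder step of Gao et al., stated for a general input. Our change is to use it in that classical way, so that it replaces their displacement step. Liu & Li (2026) study the linear response of AdamW to a gradient shock at a fixed horizon. Cattaneo & Shigida (2025) prove $O(\eta^2)$ bounds over $O(1/\eta)$ steps for memoryless approximations of momentum methods.

## 6 CONCLUSION

In the scalar common-gradient model, the cost of losing $v$ is governed by one monotone ratio. Under the uniform local conditions, the effect of losing $m$ is governed by one linear recursion. These two observations give the sharp minimax law and the uniform response theorem by elementary arguments.

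## AI USE STATEMENT

An AI system produced the proofs and text. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Appendices A and B prove both propositions without using any result from the cited papers.

## REFERENCES

Matias D. Cattaneo and Boris Shigida. How memory in optimization algorithms implicitly modifies the loss. *arXiv:2502.02132*, 2025.

Alexandre Défossez, Léon Bottou, Francis Bach, and Nicolas Usunier. A simple convergence proof of Adam and Adagrad. *Transactions on Machine Learning Research*, 2022.

Simon Foucart and Chunyang Liao. Radius of information for two intersected centered hyperellipsoids and implications in optimal recovery from inaccurate data. *Journal of Complexity*, 83:101841, 2024.

Mingyu Gao, Changhong Cai, Yijun Liu, Qingfu Zhu, and Wanxiang Che. Newer is not always better: The joint role of AdamW moment histories. *arXiv:2612.11735*, 2026.

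Herbert B. Keller. Approximation methods for nonlinear problems with application to two-point boundary value problems. *Mathematics of Computation*, 29:464–474, 1975.

Diederik P. Kingma and Jimmy Ba. Adam: A method for stochastic optimization. In *International Conference on Learning Representations*, 2015.

Ziyang Lin and Zixuan Sun. Half a bit per parameter: How much optimizer state does training need to survive a failed GPU? *arXiv:2612.00416*, 2026.

Kang Liu and Suyan Li. Finite-horizon input–output dynamics of minibatch perturbations in AdamW. *arXiv:2608.19762*, 2026.

Ilya Loshchilov and Frank Hutter. Decoupled weight decay regularization. In *International Conference on Learning Representations*, 2019.

Gilbert Strang. Accurate partial difference methods II: Non-linear problems. *Numerische Mathematik*, 6:37–46, 1964.

Annan Zhang, Shengjie Song, Wenshuai Yao, Lihao Zhang, and Tianmiao. Guarded compression of Adam optimizer state with shared-gradient bounds. *arXiv:2611.00589*, 2026.

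## A STATE CHOICE: PROOF OF PROPOSITION 1

**Indistinguishable sources.** Suppose two sources share the retained moment and receive the same gradients. Any rule has the same output distribution on both. By the triangle inequality, its expected error on one of them is at least half the $\ell^1$ distance between their update sequences. Both lower bounds use this fact.

### A.1 Keeping the second moment

At step $k$, REBUILD_M has error $\eta\gamma_k\beta_1^k|m_0|/(\sqrt{v_k}+e_k)$. Since $|m_0|\le\sqrt{C_tv_0}$ and $v_k\ge\beta_2^kv_0$, its total error is at most $K_H(v_0)$. Under zero gradients, the sources $(\pm\sqrt{C_tv_0},v_0)$ have update sequences at distance $2K_H(v_0)$, so no rule does better. As $K_H$ is nondecreasing, part (a) follows.

### A.2 Keeping the first moment

Run two second moments with $0<v_0<\bar v_0$ on the same gradients, and put

$$
r_k=\frac{v_k}{\bar v_k},\qquad\delta_k=\frac1{\sqrt{v_k}}-\frac1{\sqrt{\bar v_k}}=\frac{1-\sqrt{r_k}}{\sqrt{v_k}}.
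$$

If the two runs share $m_0$ and $\epsilon=0$, their $k$th updates differ in absolute value by $\eta\gamma_k\xi_k$, where $\xi_k=|m_k|\delta_k$.

**Lemma 1 (ratio identity).** *We have $r_{k-1}\le r_k<1$, and every value in $[r_{k-1},1)$ is attained by some $g_k\ge0$. Moreover,*

$$
(1-\beta_2)\,g_k^2\delta_k^2=\Big(1-\frac{r_{k-1}}{r_k}\Big)\frac{(1-\sqrt{r_k})^2}{1-r_{k-1}}.\tag{10}
$$

*Proof.* Let $a=(1-\beta_2)g_k^2$. As $a$ grows from $0$ to $\infty$, the ratio $r_k=(\beta_2v_{k-1}+a)/(\beta_2\bar v_{k-1}+a)$ increases continuously from $r_{k-1}$ toward $1$. The relation $\bar v_k-v_k=\beta_2(\bar v_{k-1}-v_{k-1})$ reads $(1-r_k)\bar v_k=(1-r_{k-1})(\bar v_k-a)$. Hence $a=\bar v_k(r_k-r_{k-1})/(1-r_{k-1})$. Multiply by $\delta_k^2=(1-\sqrt{r_k})^2/(r_k\bar v_k)$. ∎

We also use Bernoulli's inequality: $1-x^\alpha\ge\alpha(1-x)$ for $x,\alpha\in(0,1]$.

**Upper bound.** Restart Adam from $(m_0,\bar v_0)$ with $\bar v_0=u$. This is exact if $v_0=u$, so assume $R^{-1}\le r_0<1$. Because $1-\sqrt{r_k}\le1-r_{k-1}\le1-R^{-1}$, the last fraction in Equation 10 is at most $1-R^{-1}$. By AM–GM,

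$$
\frac1H\sum_{k=1}^H\frac{r_{k-1}}{r_k}\ge\Big(\frac{r_0}{r_H}\Big)^{1/H}\ge R^{-1/H}.
$$

Cauchy–Schwarz therefore gives

$$
\sum_{k=1}^H(1-\beta_1)|g_k|\delta_k\le\mu\sqrt{H(1-R^{-1})\sum_{k=1}^H\Big(1-\frac{r_{k-1}}{r_k}\Big)}\le\mu\Psi.
$$

Since $r_k\ge r_{k-1}$ and $v_k\ge\beta_2v_{k-1}$, we have $\delta_k\le\delta_{k-1}/\sqrt{\beta_2}$. Thus $\xi_k\le\rho\xi_{k-1}+(1-\beta_1)|g_k|\delta_k$. Summing over $k$ yields

$$
(1-\rho)\sum_{k=1}^H\xi_k\le\rho\xi_0+\mu\Psi.
$$

Finally, $\xi_0\le\sqrt{C_t}(1-R^{-1})\le\sqrt{C_t}\,\Psi$, by Bernoulli with $\alpha=1/H$. This proves the upper bound in Equation 3.

**Lower bound.** Take the sources $(0,l)$ and $(0,u)$. By Lemma 1, there are nonnegative gradients for which $r_k=R^{-1+k/(2H)}$ for $0\le k\le H$. In particular $r_k\le R^{-1/2}$. Equation 10 and Bernoulli give

$$
(1-\beta_2)g_k^2\delta_k^2\ge\big(1-R^{-1/(2H)}\big)\frac{(1-R^{-1/4})^2}{1-R^{-1}}\ge\frac{1-R^{-1/H}}2\cdot\frac{1-R^{-1}}{16}=\frac{\Psi^2}{32H^2}.
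$$

Here $m_k\ge(1-\beta_1)g_k$, so $\xi_k\ge\mu\Psi/(\sqrt{32}\,H)$ for $1\le k\le H$. The two sources are indistinguishable, so the risk is at least $\eta\gamma_-\mu\Psi/(2\sqrt{32})$. Since $2\sqrt{32}<12$, Equation 3 follows.

**The equivalent form.** Let $\Lambda=\log R$. From $1-e^{-x}\asymp\min\{1,x\}$,

$$
\Psi^2\asymp H^2\min\{1,\Lambda\}\min\{1,\Lambda/H\}=\min\{H^2,H\Lambda,H\Lambda^2\}.
$$

The function $4\log\cosh(\Lambda/4)$ is positive and continuous for $\Lambda>0$. It is asymptotic to $\Lambda^2/8$ at zero and to $\Lambda$ at infinity. Hence $\mathcal J(R)\asymp\min\{\Lambda,\Lambda^2\}$, which proves Equation 4 and part (b).

### A.3 Positive $\epsilon$

A positive $\epsilon$ multiplies the update gap $\eta\gamma_k\xi_k$ by

$$
\frac{\sqrt{v_k}}{\sqrt{v_k}+e_k}\cdot\frac{\sqrt{\bar v_k}}{\sqrt{\bar v_k}+e_k}\le1.
$$

If $\epsilon\le\sqrt{l\beta_2^H}$, then $e_k\le\sqrt{l\beta_2^k}\le\sqrt{v_k}$ for $k\le H$. The factor is then at least $1/4$, and each term of $K_H(u)$ is at least half its value at $\epsilon=0$.

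It remains to show boundedness in $H$. For $K_H(u)$ this is immediate from $\rho<1$. For the other risk, note that $|m_0|/\sqrt{v_0}\le\sqrt{C_t}\le\mu/(1-\rho)$ and

$$
\frac{|m_k|}{\sqrt{v_k}}\le\rho\frac{|m_{k-1}|}{\sqrt{v_{k-1}}}+\mu.
$$

So $|m_k|/\sqrt{v_k}\le\mu/(1-\rho)$ for every $k$. The error at step $k$ of the restart from $(m_0,u)$ is therefore at most

$$
\eta\gamma_+\frac{|m_k|(\bar v_k-v_k)}{2\sqrt{v_k}\,e_1^2}\le\frac{\eta\gamma_+\mu(u-l)}{2(1-\rho)e_1^2}\,\beta_2^k,
$$

which is summable. This proves part (c). ∎

## B UNIFORM RESPONSE: PROOF OF PROPOSITION 2

**Lemma 2 (linear stability).** *Assume Equation 5, and let $h\le T/\eta$ and $\phi\ge0$. Suppose $w_0=0$ and $w_k=J_kw_{k-1}+n_k$, with $\|n_{k,y}\|\le(1-\sigma)\phi$ for $1\le k\le h$. Define*

$$
P_0=0,\qquad P_k=(1+\eta K)P_{k-1}+\|n_{k,\theta}\|+\eta b_0\phi.
$$

*Then $\|w_{k,\theta}\|\le P_k$ and $\|w_{k,y}\|\le cP_k+\phi$ for $k\le h$.*

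*Proof.* The claim holds at $k=0$. If it holds at $k-1$, then, using $c_0+\sigma c=c$ and $P_{k-1}\le P_k$,

$$
\begin{aligned}
\|w_{k,\theta}\|&\le(1+\eta a_0)P_{k-1}+\eta b_0(cP_{k-1}+\phi)+\|n_{k,\theta}\|=P_k,\\
\|w_{k,y}\|&\le c_0P_{k-1}+\sigma(cP_{k-1}+\phi)+(1-\sigma)\phi\le cP_k+\phi.\qquad∎
\end{aligned}
$$

**The response.** The reset input has $f_{k,y}=0$ and $f_{k,\theta}=\eta_k\gamma_k\beta_1^km_0/(\sqrt{v_k^F}+e_k)$. By Equation 2, $\sum_k\|f_{k,\theta}\|\le Q\eta$. Lemma 2 with $w=z$ and $\phi=0$ gives $P_h\le e^{KT}Q\eta$. Hence $\|z_h\|\le D_x\eta/2$.

**The remainder.** Put $d_k=x_k^R-x_k^F$, and suppose $\|d_k\|\le X<R_*$ for all $k<h$. Then $d_k=J_kd_{k-1}+f_k+N_k(d_{k-1})$ for $1\le k\le h$. So Lemma 2 applies to $w=d-z$, with $n_k=N_k(d_{k-1})$ and $\phi=M_yX^2/(1-\sigma)$. By Equation 6, $P_k\le(1+\eta K)P_{k-1}+\eta MX^2$. Since $\eta\sum_{j<h}(1+\eta K)^j\le V_T$, we obtain

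$$
\|d_{h,\theta}-z_{h,\theta}\|\le MV_TX^2,\qquad\|d_{h,y}-z_{h,y}\|\le\Big(cMV_T+\frac{M_y}{1-\sigma}\Big)X^2.\tag{11}
$$

**Closing the induction.** Let $B$ be the larger of the two coefficients of $X^2$ in Equation 11. Take $X=D_x\eta$, with $\eta$ small enough that $X<R_*$ and $BX\le1/2$. We have $d_0=0$. If $\|d_k\|\le X$ for all $k<h$, then

$$
\|d_h\|\le\|z_h\|+BX^2\le X.
$$

Thus $\|d_h\|\le X$ for every $h\le T/\eta$, and Equation 11 holds throughout. This is Equation 8.

**The loss.** By Taylor's theorem and Equation 7,

$$
|\Delta L_h-\nabla L(\theta_h^F)^\top d_{h,\theta}|\le\tfrac12M_L\|d_{h,\theta}\|^2.\tag{12}
$$

Combining this with Equation 8 and $\|\nabla L(\theta_h^F)\|_1\le G_L$ gives Equation 9. ∎

## C MATCHING THE ORIGINAL CONSTANTS

Equations 11 and 12 accept any valid displacement bound. For comparison only, we rederive the one used by Gao et al., by their argument in one-step form. Their two further hypotheses are

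$$
\big\|(G_k(\theta)-G_k(\theta_{k-1}^F))/s\big\|\le L_g\|\theta-\theta_{k-1}^F\|,\qquad\big\|s/(\sqrt{v_k^F}+e_k)\big\|\le D,
$$

the first for $\theta$ within $R_*$ of $\theta_{k-1}^F$. They also take $0\le\eta_k\lambda\le1$ and $m_0^2\le Cv_0$ with $C\ge\mu^2/(1-\rho^2)$. Here and in $Q$, any upper bound on the $\gamma_k$ may replace $\gamma_+$. Put

$$
K_0=\bar\ell\gamma_+L_gD(1+\sqrt C),\qquad D_\theta=Qe^{K_0T},\qquad E_0=0,\quad E_k=(1+\eta K_0)E_{k-1}+\eta\bar\ell\gamma_+\kappa_0\rho^k.
$$

Then $E_k\le D_\theta\eta$ for $k\le T/\eta$. Take $\eta$ small enough that $\max\{1,L_g\}D_\theta\eta<R_*$. We show by induction that $\|d_{k,\theta}\|\le E_k$ and $\|d_{k,y}\|\le L_gE_k$.

If this holds at $k-1$, the triangle inequality in $\mathbb R$ for $m$, and in $\mathbb R^2$ for $\sqrt v$, gives $\|d_{k,y}\|\le L_gE_{k-1}$. The stored moments keep the bound $m^2\le Cv$, because Cauchy–Schwarz gives $m_k^2\le(\rho^2C+\mu^2)v_k\le Cv_k$. Hence, in each coordinate,

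$$
\left|\frac{m_k^R}{\sqrt{v_k^R}+e_k}-\frac{m_k^F}{\sqrt{v_k^F}+e_k}\right|
\le\frac{|m_k^R-m_k^F|+\sqrt C\,\big|\sqrt{v_k^R}-\sqrt{v_k^F}\big|}{\sqrt{v_k^F}+e_k}
\le L_gD(1+\sqrt C)E_{k-1}.
$$

Weight decay is nonexpansive, and Equation 2 bounds the compensating term by $\eta\bar\ell\gamma_+\kappa_0\rho^k$. Therefore $\|d_{k,\theta}\|\le E_k$, completing the induction.

Taking $X=\max\{1,L_g\}D_\theta\eta$ in Equation 11, and $\|d_{h,\theta}\|\le D_\theta\eta$ in Equation 12, gives the original parameter, moment, and loss bounds with their original constants.
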